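\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsthm,amsmath,amsfonts}

\def\P{\mathsf{P}}
\def\Q{\mathsf{Q}}
\def\E{\mathsf{E}}
\def\1{\mathsf{1}}
\def\R{\mathcal{R}}
\def\L{\mathcal{L}}
\def\m{\mathfrak{m}}

\title{Identifiability of multi-class retrial systems with constant retrial rates from the busy and idle periods of the server}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the busy and idle periods of the server reveal about a retrial system with an unknown number of Poisson classes, constant retrial rates and general class-dependent service times with finite means. Their long-run law determines the number of stable orbits and the input rate, retrial rate and service distribution of each. Of the other classes it determines only one aggregate. In particular, it decides whether the system is stable. For two systems with at most one critically loaded orbit each, the laws of the whole trajectory are either equivalent or mutually singular, and equivalence forces the critical orbits to coincide as well. If service times have finite variances and no orbit is critical, instability shows as an explicit drop in the variance of the busy time.
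\end{abstract}

\section{Introduction}

We study a single server without a buffer, fed by $K$ Poisson classes of customers whose service times have general class-dependent distributions with finite means. A blocked customer waits in the orbit of its class, and each non-empty orbit sends attempts to the server at its own constant rate. For $K=2$, Avrachenkov, Morozov and Nekrasova \cite{AMN} found the stability criterion and examined partial stability, where one orbit stays tight while the other grows. Under a condition on failure rates, they showed that the tight orbit then converges to the orbit of a single-orbit system.

Thus different retrial systems can come to look alike, and we ask how far this goes. Suppose that the orbits, the blocked attempts and the class labels are hidden, and that one sees only whether the server is busy or idle. {\it Which systems can be told apart? Can one at least tell whether the system is stable?} The utilisation gives no warning, since the server is idle for a positive fraction of time however large the orbits become.

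Retrial queues and their applications are surveyed in \cite{FT,PD}. The constant retrial rate goes back to \cite{Fayolle}, and multi-class versions are analysed in \cite{AMS,ANY,Dimitriou}.

The paper is organised as follows. Section~\ref{sec:desc} describes the model and divides the orbits into stable, critical and overloaded ones. In Section~\ref{sec:ident} we prove the main result, a necessary and sufficient condition for two systems to give the same long-run law of the busy and idle periods. It holds for any numbers of classes and allows ties between the parameters. It implies that a stable system can be recovered completely from its server. In Section~\ref{subsec:one} we show that the stationary size process of any one stable orbit carries the same information.

Section~\ref{sec:part} concerns the unstable orbits. The individual parameters of overloaded orbits cannot be recovered even from an infinite trajectory. A critical orbit is also hidden in the long-run law, but one trajectory does distinguish its parameters. We prove the latter statement for systems with at most one critical orbit, and leave the case of several open. We also give a variance test of stability, for finite second moments and no critical orbit. Section~\ref{sec:ex} contains examples, one of which shows that the departure instants alone do not suffice.

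The closest statistical work concerns estimation in a retrial queue with one orbit \cite{Falin,Rodrigo}. Our treatment of a critical orbit borrows an argument from random coin tossing \cite{HK,LPP}. To our knowledge, the identifiability of multi-orbit retrial systems has not been considered before. A fuller comparison is given in Section~\ref{sec:compare}.

\section{System description}
\label{sec:desc}

Class $k=1,\dots,K$ has input rate $\lambda_k>0$, retrial rate $\alpha_k>0$, and service distribution $F_k$ on $(0,\infty)$ with mean $m_k<\infty$. A class-$k$ arrival which finds the server busy joins orbit $k$. While this orbit is non-empty, it makes attempts according to a Poisson process of rate $\alpha_k$. An attempt which finds the server idle moves one customer into service. Put
\[
\rho_k=\lambda_km_k,\qquad \hat\rho_k=\alpha_km_k,\qquad \rho=\sum_k\rho_k,\qquad a_k=\frac{\alpha_k}{\lambda_k}.
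\]
Unless stated otherwise, the system is initially empty.

Let $N(t)$ be the right-continuous indicator that the server is busy. Denote by $I_0,S_0,I_1,S_1,\dots$ the lengths of its successive idle and busy periods. Each busy period is one service. We call the sequence $Y_n=(I_n,S_n)$, $n\ge0$, the {\it record}. The vectors ${\bf X}_n$ of orbit sizes during the idle periods form the embedded Markov chain (MC).

\subsection{Reduced systems and transitions of the embedded MC}

An orbit which never empties acts on the server as a Poisson stream of customers who are lost if blocked. We therefore enlarge the model. A {\it reduced system}
\[
\R=\big(\nu;\ (\lambda_k,\alpha_k,F_k),\ k\in J\big)
\]
consists of a finite, possibly empty, family of orbits and a non-zero finite measure $\nu\ge\sum_{k\in J}\lambda_kF_k$ on $(0,\infty)$ with finite first moment. Customers who do not come from these orbits, called {\it outside} customers, take an idle server at rate $|\nu|=\nu(0,\infty)$ and have service distribution $\nu/|\nu|$. Reduced systems which differ only in the numbering of the orbits are regarded as equal.

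Given the past and ${\bf X}_n=x\in\mathbb Z_+^J$, the period $I_n$ is exponential with rate
\[
\Lambda(x)=|\nu|+\sum_{k\in J}\alpha_k\1(x_k>0).
\]
Independently of $I_n$, the next customer comes from outside with probability $|\nu|/\Lambda(x)$, and leaves orbit $k$ with probability $\alpha_k\1(x_k>0)/\Lambda(x)$. If its service takes time $t$, the orbits receive independent Poisson numbers of customers with means $\lambda_kt$. We write $\Lambda_n=\Lambda({\bf X}_n)$ and
\[
\L f(x)=\Lambda(x)\big(\E_xf({\bf X}_1)-f(x)\big).
\]
Note that $\Lambda(x)=|\nu|$ only for $x=0$.

For the original system and $J\subset\{1,\dots,K\}$, let $\R_J$ be the reduced system with the orbits in $J$ and the measure
\[
\nu_J=\sum_{k\in J}\lambda_kF_k+\sum_{k\notin J}(\lambda_k+\alpha_k)F_k .
\]
If $J$ contains all classes, $\R_J$ is the original system.

\subsection{Stable, critical and overloaded orbits}
\label{subsec:class}

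Put $h(y)=\rho+\sum_k\min(\rho_ky,\hat\rho_k)$. The ratio $h(y)/y$ decreases strictly from $\infty$ to $0$, so the equation $b=h(b)$ has a unique positive root. We call orbit $k$ {\it stable} if $a_k>b$, {\it critical} if $a_k=b$, and {\it overloaded} if $a_k<b$. Orbits of the last two kinds are {\it unstable}. All orbits are stable exactly when
\[
\rho<\min_k\frac{\alpha_k}{\lambda_k+\alpha_k},
\]
which for $K=2$ is the criterion of \cite{AMN}. We then call the system stable.

Let $J_s$ be the set of stable orbits and $J_+$ the set of stable or critical ones. The corresponding reduced systems and measures are denoted by $\R_s,\nu_s$ and $\R_+,\nu_+$.

Let $J$ be one of these two sets and put $\varrho=\sum_{k\in J}\rho_k$. The equation $b=h(b)$ becomes
\begin{equation}\label{beq}
b(1-\varrho)=\int t\,\nu_J(dt),
\end{equation}
so $\varrho<1$. On $\mathbb Z_+^J$ define
\[
W(x)=\frac1{1-\varrho}\sum_{j\in J}m_jx_j,\qquad U_k(x)=\frac{x_k}{\lambda_k}+W(x).
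\]
With $\beta(x)=\int t\,\nu_J(dt)+\sum_{j\in J}\hat\rho_j\1(x_j>0)$, in $\R_J$ we have $\L x_k=\lambda_k\beta-\alpha_k\1(x_k>0)$ and $\L W=b-\beta$. Hence
\begin{equation}\label{drift}
\L U_k(x)=b-a_k\1(x_k>0).
\end{equation}

We shall use the following construction in {\it idle time} $\tau$, that is, with the clock stopped during services. For each class take independent Poisson processes of primary points, with rate $\lambda_k$, and of retrial points, with rate $\alpha_k$. Each point has an independent mark, consisting of a service time with distribution $F_k$ and the arrivals of all classes during it. A retrial point which finds its orbit empty is {\it void}. All other points are {\it used}. Up to idle time $\tau$, let
\begin{itemize}
\item $H(\tau)$ be the total service time of the used points;
\item $A_k(\tau)$ be the number of arrivals to orbit $k$;
\item $C_k(\tau)$ be the number of class-$k$ retrial points, and $D_k(\tau)$ the number of used ones.
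\end{itemize}

The system $\R_J$ runs on the same points if retrial points of classes outside $J$ are always used. Start it in any state. Then {\it each orbit in $J$ is at all times at least as large in $\R_J$ as in the original system, and every point used by the original system is used by $\R_J$.} This follows by induction over the points. Indeed, a point used by $\R_J$ alone can only remove a customer from an orbit which is empty in the original system.

\bigskip\noindent
{\bf Lemma 1.} {\it
\begin{enumerate}
\item[(a)] The embedded MC of $\R_s$ is ergodic. We denote its stationary distribution by $\pi$.
\item[(b)] With probability 1, $H(\tau)/\tau\to b$, $A_k(\tau)/\tau\to\lambda_kb$ and $D_k(\tau)/\tau\to\min(\lambda_kb,\alpha_k)$. In particular, the overloaded orbits grow linearly.
\item[(c)] For every bounded measurable $\phi$, with probability 1,
\[
\frac1n\sum_{i<n}\phi(Y_i,\dots,Y_{i+m})\to\E_\pi\phi(Y_0,\dots,Y_m),
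\]
where the expectation refers to $\R_s$.
\end{enumerate}}

\begin{proof}
(a) Assume $J_s\ne\emptyset$, the other case being trivial. Every state can be reached from $0$ in one step, and $0$ can be reached from every state. So the MC is irreducible and aperiodic. Put
\[
V(x)=W(x)+\frac1\varepsilon\log\sum_{k\in J_s}e^{\varepsilon x_k/\lambda_k},
\qquad
\omega_k(x)=\frac{e^{\varepsilon x_k/\lambda_k}}{\sum_{j\in J_s} e^{\varepsilon x_j/\lambda_j}} .
\]
Taylor's formula gives
\[
V(x+y)-V(x)\le\sum_k\omega_k(x)U_k(y)+C\min(|y|,\varepsilon|y|^2),
\]
with $C$ independent of $x$ and $\varepsilon$. The increments of the MC have finitely many possible distributions, all with finite mean. By (\ref{drift}) and dominated convergence,
\[
\L V(x)\le b-\sum_k\omega_k(x)a_k\1(x_k>0)+o(1),\qquad\varepsilon\to0,
\]
uniformly in $x$. Fix $\varepsilon$ so that the last term is less than $\min_{k\in J_s}a_k-b$. The total weight of the zero coordinates tends to $0$ as $|x|\to\infty$, and $\Lambda$ is bounded. Thus Theorem~A of Appendix~A applies.

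(b) Whether a point is used depends only on earlier points. So the marks of the used points of each kind are i.i.d., and the strong law gives
\[
H(\tau)=\rho\tau+\sum_km_kD_k(\tau)+o(\tau),\qquad A_k(\tau)=\lambda_kH(\tau)+o(\tau).
\]
Let $b_-$ and $b_+$ be the lower and upper limits of $H(\tau)/\tau$. Both are positive and finite. Since $D_k\le\min(A_k,C_k)$, we have $b_+\le h(b_+)$. If $\tau'$ is the last void point of class $k$ in $[0,\tau]$, or $0$ if there is none, then
\[
D_k(\tau)=A_k(\tau')+C_k(\tau)-C_k(\tau')\ge\min(\lambda_kb_-,\alpha_k)\,\tau-o(\tau).
\]
Hence $b_-\ge h(b_-)$. Therefore $b_+\le b\le b_-$, and all three limits follow.

(c) Run $\R_s$ from $0$ on the same points, and cut its path into cycles at the returns of its MC to $0$. The cycles are i.i.d., and their numbers of services and their durations have finite means. At the start of a cycle the stable orbits of the original system are empty too. So the two systems use the same points in that cycle, unless it contains a void point of an unstable orbit.

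By (b), this exception affects $o(n)$ of the first $n$ cycles. By the strong law and truncation, any $o(n)$ of the first $n$ cycles contain $o(n)$ services. Thus over these $n$ cycles the two records agree after $o(n)$ terms are deleted from each. It remains to apply the ergodic theorem to $\R_s$.
\end{proof}

We call the law of the record of $\R_s$ under $\P_\pi$ the {\it long-run law}. By Lemma~1(c), one infinite record determines it with probability 1.

\section{Identifiability criterion}
\label{sec:ident}

\subsection{Reconstruction from the empty state}

First we suppose that the rates $\Lambda_n$ can be observed. The orbits are then found from the complex zeros of a generating function. At a suitable zero, all histories cancel except those in which prescribed orbits are served, and this makes up for the missing class labels.

\bigskip\noindent
{\bf Lemma 2.} {\it If two initially empty reduced systems give the same law to $\{(\Lambda_n,S_n),\,n\ge0\}$, then they are equal.}

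\begin{proof}
{\it Step 1: the measure $\nu$.} We have $\Lambda_0=|\nu|$, and $S_0$ has distribution $\nu/|\nu|$. Hence $\nu=\nu'$.

\medskip\noindent
{\it Step 2: the rates.} For $\nu$-almost every $t$, the conditional law of $\Lambda_1$ given $S_0=t$ is the same in both systems. Fix such a $t$. Then the two systems share the entire function
\begin{equation}\label{prod}
\E_0\big[e^{\theta(\Lambda_1-|\nu|)}\,\big|\,S_0=t\big]
=\prod_{k\in J}\Big(e^{-\lambda_kt}+(1-e^{-\lambda_kt})e^{\alpha_k\theta}\Big).
\end{equation}
The zeros of the $k$-th factor are
\[
\theta=\frac{-\log(e^{\lambda_kt}-1)+(2j+1)\pi\mathrm i}{\alpha_k},\qquad j\in\mathbb Z .
\]
If (\ref{prod}) has no zeros, neither system has an orbit. Otherwise take a zero with the least positive imaginary part. For any factor vanishing there, it is the zero with $j=0$. Its imaginary part therefore gives $\alpha_k$, and its real part then gives $\lambda_k$. So the two products have a common factor. We cancel it and repeat. After renumbering, $J=J'$ and $(\lambda_k,\alpha_k)=(\lambda'_k,\alpha'_k)$ for all $k$.

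\medskip\noindent
{\it Step 3: the service distributions.} Let $G$ be the set of all orbits with a given pair of rates $(\lambda,\alpha)$, and let $n=|G|\ge1$. We must show that the lists $(F_k)_{k\in G}$ and $(F'_k)_{k\in G}$ agree up to order. Put $f_k=dF_k/d\nu$, $h_k=\alpha_kf_k$ and $h_0=1$, where the index $0\notin J$ stands for outside customers.

Fix $t_0,\dots,t_n>0$ and $\theta_1,\theta_2\in\mathbb C$. For $k\in J$ and $A\subset\{1,\dots,n\}$, take independent Poisson variables $\xi_i$ with means $\lambda_kt_i$. Set $x_0=0$, $x_{i+1}=x_i-\1(i\in A)+\xi_i$, and
\[
g_k(A)=\E\Big[e^{\alpha_k\theta_1\1(x_1>0)+\alpha_k\theta_2\1(x_2>0)};\ x_i>0\text{ for all }i\in A\Big].
\]
This is the contribution of orbit $k$ when it supplies exactly the services with indices in $A$. It does not depend on the service distributions.

Consider the complex measure
\[
\E_0\Big[\Lambda_0\cdots\Lambda_n\,e^{\theta_1(\Lambda_1-|\nu|)+\theta_2(\Lambda_2-|\nu|)};\ S_0\in dt_0,\dots,S_n\in dt_n\Big].
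\]
The factor $\Lambda_0\cdots\Lambda_n$ removes the denominators of the transition probabilities. Summing over the origins $w_1,\dots,w_n$ of services $1,\dots,n$, we find that the density of this measure with respect to $\nu^{\otimes(n+1)}$ is
\begin{equation}\label{words}
\sum_{w\in(J\cup\{0\})^n}\ \prod_{i=1}^nh_{w_i}(t_i)\ \prod_{k\in J}g_k\big(\{i:w_i=k\}\big).
\end{equation}
This expression is continuous in $(\theta_1,\theta_2)$. So, for almost every $(t_0,\dots,t_n)$, it is the same in both systems for all $\theta_1,\theta_2$ simultaneously. Fix such a point. We shall choose $\theta_1,\theta_2$ so that
\begin{equation}\label{choice}
g_k(\emptyset)=0\iff k\in G,\qquad\text{and}\qquad g_k(\{i\})\ne0\ \text{ for }k\in G,\ 1\le i\le n .
\end{equation}

We have $g_k(\emptyset)=p_k+q_ke^{\alpha_k\theta_2}+r_ke^{\alpha_k(\theta_1+\theta_2)}$, where
\[
p_k=e^{-\lambda_k(t_0+t_1)},\qquad q_k=e^{-\lambda_kt_0}-p_k,\qquad r_k=1-e^{-\lambda_kt_0}
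\]
are positive and sum to $1$. Write $p,q,r$ for their values on $G$. For $y>0$ put
\[
\alpha\theta_2=\log y,\qquad \alpha(\theta_1+\theta_2)=\log\frac{p+qy}{r}+\pi\mathrm i .
\]
Then $g_k(\emptyset)=0$ for $k\in G$. For $j\notin G$ and $\gamma=\alpha_j/\alpha$,
\[
g_j(\emptyset)=p_j+q_jy^\gamma+r_je^{\pi\mathrm i\gamma}\Big(\frac{p+qy}{r}\Big)^\gamma ,
\]
which is analytic in $y$. Suppose it vanishes identically. Differentiation shows that $(y/(p+qy))^{\gamma-1}$ is constant, so $\gamma=1$. Then $(p_j,q_j,r_j)$ is proportional, and hence equal, to $(p,q,r)$. This gives $j\in G$, a contradiction. Thus the zeros of $g_j(\emptyset)$ in $y$ are isolated.

At $y=1$ we have $\theta_2=0$, and for $k\in G$,
\[
g_k(\{i\})=g_k(\emptyset)-\P(\xi_0=\dots=\xi_{i-1}=0)=-e^{-\lambda(t_0+\dots+t_{i-1})}\ne0 .
\]
Hence every $y\ne1$ close enough to $1$ satisfies (\ref{choice}).

With this choice, a term of (\ref{words}) vanishes unless every $k\in G$ occurs in $w$. Since $w$ has length $|G|$, only the orderings of $G$ remain, and (\ref{words}) equals
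\[
\alpha^n\prod_{i=1}^ng_k(\{i\})\prod_{j\notin G}g_j(\emptyset)\ \cdot\sum_{w\text{ ordering of }G}\ \prod_{i=1}^nf_{w_i}(t_i),
\]
where $k$ is any element of $G$. The factor in front is non-zero and common to the two systems. So the last sums agree $\nu^{\otimes n}$-almost everywhere. Integrating them against $\prod_i(z-\psi(t_i))$, with $\psi$ bounded, we obtain
\[
\prod_{k\in G}\Big(z-\int\psi\,dF_k\Big)=\prod_{k\in G}\Big(z-\int\psi\,dF'_k\Big),\qquad z\in\mathbb R .
\]
A real vector space is not a finite union of proper subspaces. So we can choose $\psi$ with different integrals against any two different measures among the $F_k,F'_k$, $k\in G$. Comparing the roots completes the proof.
\end{proof}

The next lemma replaces the unobserved rates by the idle periods.

\bigskip\noindent
{\bf Lemma 3.} {\it Let $\R\ne\R'$ be reduced systems with $|\nu|\le|\nu'|$. There is a bounded measurable function $\phi=\phi(Y_0,\dots,Y_m)$ such that, for all states $x$ of $\R$ and $x'$ of $\R'$,
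\begin{equation}\label{test}
\E_x\phi=\1(x=0),\qquad \E'_{x'}\phi=0 .
\end{equation}}

\begin{proof}
We first find a bounded function $\Psi$ of $(\Lambda_i,S_i)_{i\le m}$ with property (\ref{test}). If $|\nu|<|\nu'|$, take $\Psi=\1(\Lambda_0=|\nu|)$. If $|\nu|=|\nu'|$, Lemma~2 gives an event $E$, depending on finitely many pairs $(\Lambda_i,S_i)$, with $\P_0(E)\ne\P'_0(E)$. Then take
\[
\Psi=\1(\Lambda_0=|\nu|)\,\frac{\1_E-\P'_0(E)}{\P_0(E)-\P'_0(E)} .
\]

Let $\mathcal V$ be the finite set of all values of $\Lambda$ and $\Lambda'$. The functions $e^{-\ell y}$, $\ell\in\mathcal V$, are linearly independent in $L^2(0,\infty)$. So they have linear combinations $\chi_\ell$, necessarily bounded, such that
\begin{equation}\label{chi}
\int_0^\infty\chi_\ell(y)\,\ell'e^{-\ell'y}\,dy=\1(\ell=\ell'),\qquad\ell,\ell'\in\mathcal V .
\end{equation}
Define
\[
\phi=\sum_{\ell_0,\dots,\ell_m\in\mathcal V}\Psi(\ell_0,S_0,\dots,\ell_m,S_m)\prod_{i=0}^m\chi_{\ell_i}(I_i).
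\]
Given all pairs $({\bf X}_i,S_i)$, the idle periods are independent and exponential with rates $\Lambda_i$. Hence in both systems the conditional expectation of $\phi$ is $\Psi$.
\end{proof}

\subsection{Identifiability from the long-run law}

We can now prove the main result.

\bigskip\noindent
{\bf Theorem 1.} {\it Two retrial systems, possibly with different numbers of classes, have the same long-run law if and only if $\R_s=\R'_s$. That is, their stable orbits have the same triples $(\lambda_k,\alpha_k,F_k)$, counted with multiplicity, and
\[
\sum_{k\notin J_s}(\lambda_k+\alpha_k)F_k=\sum_{k\notin J'_s}(\lambda'_k+\alpha'_k)F'_k .
\]
In particular, the long-run law determines whether the system is stable, and it determines a stable system up to the numbering of the classes.}

\begin{proof}
Sufficiency follows from Lemma~1. Let $\R_s\ne\R'_s$, with $|\nu_s|\le|\nu'_s|$, say. The function $\phi$ of Lemma~3 has mean $\pi(0)>0$ under the first long-run law and mean $0$ under the second, so the laws differ. Finally, the system is stable exactly when $|\nu_s|=\sum_{k\in J_s}\lambda_k$, and in that case it coincides with $\R_s$.
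\end{proof}

\noindent
{\bf Remark.} Stability can already be read from two consecutive idle periods and the service between them. Put $\ell=|\nu_s|$ and $\lambda_s=\sum_{k\in J_s}\lambda_k$. The function $\Lambda$ takes finitely many values and attains its minimum $\ell$ only at $0$. Hence, as $y\to\infty$, for $\nu_s$-almost every $t$,
\[
\P_\pi(I_0>y)\sim\pi(0)e^{-\ell y},\qquad
\P_\pi(I_1>y\mid I_0>y,\,S_0=t)\sim e^{-\lambda_st-\ell y}.
\]
The system is stable if and only if the exponents $\lambda_s$ and $\ell$ are equal.

\subsection{Observation of a single orbit}
\label{subsec:one}

A class may have access to its own orbit and to nothing else. Denote the size of orbit 1 at time $t$ by $X^{(1)}(t)$.

\bigskip\noindent
{\bf Theorem 2.} {\it Let $\R$ and $\R'$ be reduced systems with ergodic embedded MCs, both in the time-stationary regime and both containing an orbit numbered 1. If the processes $\{X^{(1)}(t),\,t\ge0\}$ have the same law, then $\R=\R'$ and $(\lambda_1,\alpha_1,F_1)=(\lambda'_1,\alpha'_1,F'_1)$.}

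\begin{proof}
Fix $m\ge1$. Let $E=\{X^{(1)}(0)>m\}$, and let $T$ be the instant of the $(m+1)$-st downward jump of $X^{(1)}$. Generate the class-1 arrivals after time $0$ by two independent Poisson processes, the first used while the server is idle and the second while it is busy.

On $E$, orbit 1 is non-empty before $T$ whatever the second process does. So on $E$ the instant $T$, the downward jumps before it and the path of $N$ on $[0,T)$ do not depend on that process. Given these objects and $E$, the upward jumps of $X^{(1)}$ before $T$ form a Poisson process with intensity $\lambda_1N(t)\1(t<T)$.

Apply Theorem~C conditionally on $E$ and on an arbitrary event concerning the first $m+1$ downward jumps. It shows that, on $E$, the joint law of these jumps and of the intensity is the same in both systems. Since $N$ takes the values $0$ and $1$, we get $\lambda_1=\lambda'_1$.

Now restrict to $E_0=E\cap\{N(0)=0\}$. On this event $Y_0,\dots,Y_{m-1}$ are completed before $T$. They are distributed as in the reduced system
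\[
\tilde\R=\big(\nu+\alpha_1F_1;\ (\lambda_k,\alpha_k,F_k),\ k\ne1\big),
\]
with an initial distribution which gives positive mass to $0$. The same holds for $\tilde\R'$. As $m$ is arbitrary, Lemma~3 gives $\tilde\R=\tilde\R'$.

Finally, put $\ell=|\nu|+\alpha_1$ and take $\chi_\ell$ from (\ref{chi}) for $\tilde\R$. Then
\[
\frac{\E\big[\chi_\ell(I_0);\ E_0,\ X^{(1)}\text{ jumps down at }I_0,\ S_0\in dt\big]}{\E\big[\chi_\ell(I_0);\ E_0\big]}=\frac{\alpha_1F_1(dt)}{\ell},
\]
and the left side is common to the two systems. This determines $\alpha_1$, $F_1$ and then $\nu$.
\end{proof}

Applied to $\R_s$, Theorem~2 gives a converse, at the level of processes, to the single-orbit limit in \cite[Theorem~3]{AMN}. A stable orbit has the stationary size process of a single-orbit reduced system only if all other orbits are unstable.

\section{Partial stability}
\label{sec:part}

\subsection{Overloaded and critical orbits}

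The long-run law ignores events of zero frequency, so the whole record may reveal more about the unstable orbits. For overloaded orbits it reveals nothing more with certainty. Recall that two measures are {\it equivalent} if they have the same null sets.

\bigskip\noindent
{\bf Lemma 4.} {\it The law $\P$ of the record of the original system is equivalent to the law $\Q$ of the record of the initially empty system $\R_+$.}

\begin{proof}
Write a state of the original system as $(x,y)$, where $x$ lists the orbits in $J_+$ and $y$ the overloaded ones. Run the original system from $(x,y)$ and $\R_+$ from $x$ on the same points. Let $\Omega$ be the event that no overloaded orbit is ever empty. On $\Omega$ the records coincide, so
\begin{equation}\label{ac}
\P_{x,y}(E\cap\Omega)\le\Q_x(E)
\end{equation}
for every measurable set $E$ of records.

Until an overloaded orbit first empties, the two systems use the same points. These include all points used by the initially empty original system. So during this time an overloaded orbit $k$ has size at least $y_k+A_k(\tau)-C_k(\tau)$, where $A_k$ refers to the initially empty system. By Lemma~1(b), $\inf_\tau(A_k(\tau)-C_k(\tau))$ is finite. Hence $\P_{x,y}(\Omega)\to1$ and
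\begin{equation}\label{tv}
\P_{x,y}(E)\to\Q_x(E)\qquad\text{as }\min_ky_k\to\infty .
\end{equation}

For $n\ge1$, in either initially empty system the law of $(Y_0,\dots,Y_{n-1},{\bf X}_n)$ is equivalent to the product of $(\mathrm{Leb}\otimes\nu_+)^{\otimes n}$ and the counting measure. Absolute continuity holds because $F_k\ll\nu_+$ for all $k$. The density is positive because $\sum_k\lambda_kF_k$ is equivalent to $\nu_+$, and $n$ primary services can lead to any state.

Suppose $\P(E)=0$. For almost every $Y_0$, the section of $E$ is then null for all $\P_{x,y}$. By (\ref{tv}) it is null for all $\Q_x$, and so $\Q(E)=0$.

Conversely, suppose $\Q(E)=0$. For almost every $(Y_0,\dots,Y_{n-1})$, the section of $E$ is null for all $\Q_x$. Let $\Omega_n$ be the event that no overloaded orbit is empty from step $n$ on. Then (\ref{ac}) gives $\P(E\cap\Omega_n)=0$. By Lemma~1(b), $\P(\Omega_n)\to1$, and so $\P(E)=0$.
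\end{proof}

A critical orbit is empty with zero frequency, but still often enough to be noticed. The following estimate, which needs only finite means, is proved in Appendix~B.

\bigskip\noindent
{\bf Lemma 5.} {\it If at most one orbit is critical, the return probabilities $u_n=\P_0({\bf X}_n=0)$ of $\R_+$ satisfy $\sum_nu_n^2=\infty$.}

\bigskip\noindent
{\bf Theorem 3.} {\it Let $\P$ and $\P'$ be the laws of the records of two initially empty retrial systems.
\begin{enumerate}
\item[(a)] If $\R_+=\R'_+$, then $\P$ and $\P'$ are equivalent.
\item[(b)] If $\R_+\ne\R'_+$ and each system has at most one critical orbit, then $\P$ and $\P'$ are mutually singular.
\end{enumerate}}

\begin{proof}
Lemma~4 gives (a). It also allows us to prove (b) for the initially empty systems $\R_+$ and $\R'_+$ in place of the original ones. Assume $|\nu_+|\le|\nu'_+|$, take $\phi$ from Lemma~3, and let $u_n$ refer to $\R_+$. Following the method of \cite{HK,LPP}, put
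\[
T_n=\sum_{i\le n}u_i\,\phi(Y_i,\dots,Y_{i+m}),\qquad
Z_n=\sum_{i\le n}u_i\1({\bf X}_i=0),\qquad
s_n=\sum_{i\le n}u_i^2 .
\]
In $\R_+$ the variables $\phi(Y_i,\dots,Y_{i+m})-\1({\bf X}_i=0)$ are bounded. By (\ref{test}) and the Markov property, they are centred and uncorrelated at lags greater than $m$. The same holds in $\R'_+$ for the variables $\phi(Y_i,\dots,Y_{i+m})$. Therefore
\[
\E(T_n-Z_n)^2\le Cs_n,\qquad \E'T_n^2\le Cs_n .
\]
By Lemma~5 there is an increasing sequence $n_j$ with $s_{n_j}\ge j^2$. By the Borel--Cantelli lemma, along this sequence $T_n/s_n\to0$ almost surely in $\R'_+$, and $(T_n-Z_n)/s_n\to0$ almost surely in $\R_+$.

In $\R_+$ we have $\E Z_n=s_n$, and the Cauchy--Schwarz inequality gives
\[
\E Z_n^2\le2\sum_{i\le n}u_i^2\sum_{j=i}^nu_ju_{j-i}\le2s_n^2 .
\]
By the Paley--Zygmund inequality, $Z_n\ge s_n/2$ with probability at least $1/8$. So the event $\{\limsup_jZ_{n_j}/s_{n_j}\ge1/2\}$ has probability at least $1/8$.

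Since $\sum_nu_n=\infty$, the state $0$ is recurrent and the gaps between visits to it are i.i.d. A finite permutation of the gaps changes only finitely many terms of $Z_n$, and so preserves the event. By Theorem~B its probability is $1$.

Thus the set of records with $\limsup_jT_{n_j}/s_{n_j}\ge1/2$ has probability $1$ in $\R_+$ and probability $0$ in $\R'_+$.
\end{proof}

The restriction in (b) holds whenever the ratios $\alpha_k/\lambda_k$ within each system are distinct. For two classes it excludes only the corner of the stability region, where $\alpha_k=\lambda_k\rho/(1-\rho)$ for both $k$. We do not know whether (b) holds with several critical orbits.

\subsection{Fluctuations of the busy time}

Overload can also be detected without reconstructing the system. Put
\[
B(t)=\int_0^tN(y)\,dy,\qquad \kappa=\sum_{k\notin J_s}(\rho_k+\hat\rho_k).
\]

\noindent
{\bf Theorem 4.} {\it Suppose that the service times have finite second moments and that no orbit is critical. Then $B(t)/t\to p=b/(1+b)$ with probability 1. The sum of the squares of the busy periods completed by time $t$, divided by $t$, tends with probability 1 to a constant $v>0$. Moreover,
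\[
\frac{B(t)-pt}{\sqrt t}\Rightarrow\mathcal N(0,\sigma^2),\qquad \sigma^2=\frac{v}{(1+\kappa)^2}.
\]
Hence such a system is stable if and only if $\sigma^2=v$.}

\begin{proof}
By Lemma~1(b), idle time $\tau$ corresponds to real time $(1+b)\tau+o(\tau)$, which gives the value of $p$. It also shows that class $k$ is served at rate $\lambda_k$ if $k\in J_s$, and at rate $(1-p)(\lambda_k+\alpha_k)$ otherwise. So
\[
v=\sum_{k\in J_s}\lambda_k\int y^2\,dF_k+(1-p)\sum_{k\notin J_s}(\lambda_k+\alpha_k)\int y^2\,dF_k .
\]

We may generate the arrivals of the stable classes in real time, with their service times attached. Independently, we generate the primary and retrial points of the overloaded classes in idle time. Let $\Gamma_s(t)$ and $\Gamma_o(\tau)$ be the respective sums of service times, void points included. These are independent compound Poisson processes with means $\varrho t$ and $\kappa\tau$, where $\varrho=\sum_{k\in J_s}\rho_k$. We have
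\[
B(t)=\Gamma_s(t)+\Gamma_o(t-B(t))-R_1(t)-R_2(t).
\]
Here $R_1(t)$ is the service time attached to the void points of overloaded orbits so far, and $R_2(t)$ is the unfinished work at the server and in the stable orbits.

There are finitely many such void points, so $R_1$ is bounded with probability~1. To bound $R_2$, use the cycles from the proof of Lemma~1(c). From some cycle on, the server and the stable orbits follow $\R_s$ up to a finite random time shift $\zeta$. After that, $R_2(t)\le r(t+\zeta)$, where $r$ is the residual real-time length of the current cycle of $\R_s$. The cycles have finite mean length, so $r(t)$ is tight. Also $r(t+\zeta)\le2M+r(t+M)$ if $|\zeta|\le M$. Hence $R_2(t)/\sqrt t\to0$ in probability.

Equation (\ref{beq}) reads $b(1-\varrho)=\varrho+\kappa$, that is, $(1+\kappa)p=\varrho+\kappa$. Writing $\tau=t-B(t)$, we obtain
\[
(1+\kappa)(B(t)-pt)=\big(\Gamma_s(t)-\varrho t\big)+\big(\Gamma_o(\tau)-\kappa\tau\big)-R_1(t)-R_2(t).
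\]
By Theorem~D we may replace $\tau$ by $(1-p)t$. After division by $\sqrt t$, the two brackets are then independent and asymptotically normal, with total variance $v$.
\end{proof}

The reason for the drop is that overloaded classes bring work in proportion to the idle time. An excess of busy time is therefore partly cancelled by the work it displaces. In a stable system all work is eventually done, and there is no such cancellation.

\section{Comparison with known results}
\label{sec:compare}

Partial stability of retrial systems was described in \cite{AMS}, and the single-orbit limit for two classes was obtained in \cite{AMN} with the help of \cite{AFSW}. These works pass from the parameters to the limiting behaviour. Theorems~1--3 go in the opposite direction. Theorem~1 shows that merging the unstable classes into a Poisson stream is the only loss of information in the long-run law.

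We regard Lemma~1 as a tool and do not claim it as a new result. Stability criteria of this form, and the monotonicity behind them, are familiar from polling systems with limited service \cite{BS,FJ}.

Falin \cite{Falin} and Rodrigo \cite{Rodrigo} study estimators of the retrial rate in M/M/1 and M/G/1 retrial queues with one orbit. Identifiability of ordinary queues is discussed in \cite{Ross}, and inference from the activity of the server in \cite{BP,Larson}; see the survey \cite{ANT}. The recent paper \cite{Jackson} recovers hidden structure of Jackson networks from end-to-end data, which include the arrival instants. In our setting the blocked arrivals are not seen, the number of classes is unknown, the service distributions are not parametric, and stability is not assumed. On the other hand, we prove identifiability only and give no rates of estimation. For contrast, the server of a multi-class FIFO M/G/1 queue reveals only the measure $\sum_k\lambda_kF_k$, and so not even the number of classes.

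Harris and Keane \cite{HK} proved that a bias in coin tosses at the renewal times of a hidden chain makes the law of the tosses singular if $\sum_nu_n^2=\infty$. Levin, Pemantle and Peres \cite{LPP} developed this subject further. The weighted statistic in the proof of Theorem~3 comes from this work. In a retrial system the observed services drive the hidden chain, and the observations away from its zeros are not i.i.d. Lemmas~3 and~5 are what make the argument applicable.

It is known that the asymptotic variance of the output of a GI/G/1 queue changes form at the stability boundary; see \cite{HMNW}. Theorem~4 is an effect of the same kind. Its point is that both $\sigma^2$ and the reference value $v$ are characteristics of the record alone.

\section{Examples}
\label{sec:ex}

\subsection{Four systems with the same utilisation}

As in the experiments of \cite{AMN}, take exponential service times with $m_1=1/4$ and $m_2=1/2$, and let $\lambda_1=2$, $\alpha_1=10$. For the four choices of $(\lambda_2,\alpha_2)$ in Table~\ref{tab} we have $b=3$. So orbit 1 is stable and the utilisation is $3/4$ in each case. The entries are exact, and the growth rate of orbit 2 is $(\lambda_2b-\alpha_2)^+/(1+b)$.

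\begin{table}[htb]
\centering
\caption{Two-class systems with utilisation $3/4$. Theorem 4 does not cover system 2.}
\label{tab}
\medskip
\begin{tabular}{|c|c|c|l|c|c|c|c|}
\hline
No. & $\lambda_2$ & $\alpha_2$ & orbit 2 & growth rate & $\ell$ & $\lambda_s$ & $\sigma^2/v$\\
\hline
1 & 0.5 & 2.7 & stable & 0 & 2.5 & 2.5 & 1\\
2 & 0.5 & 1.5 & critical & 0 & 4 & 2 & --\\
3 & 0.6 & 1.4 & overloaded & 0.1 & 4 & 2 & 1/4\\
4 & 1.9 & 0.1 & overloaded & 1.4 & 4 & 2 & 1/4\\
\hline
\end{tabular}
\end{table}

By Theorem~1, system 1 is determined by its long-run law, while systems 2--4 share one long-run law. By Theorem~3, one infinite record nevertheless separates system 2 from systems 3 and 4 without error. No test separates systems 3 and 4 without error, although their second orbits grow at very different rates. Thus the server reveals that there is overload, but not how severe it is.

If instead we keep $\lambda_2=0.5$ and let $\alpha_2$ decrease through $1.5$, the utilisation changes continuously, while $\sigma^2/v$ jumps from $1$ to $1/4$.

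\subsection{Departure instants do not suffice}

Let $K=2$ and $\gamma=\lambda_2+\alpha_2$. Let $F_1$ be the convolution of $F_2$ with the exponential distribution of rate $\gamma$. The Laplace--Stieltjes transforms then satisfy $\gamma F_2^*(s)=(s+\gamma)F_1^*(s)$. Suppose that orbit 1 is stable and orbit 2 is not, as happens if $\rho_1<1\le\rho_2$ and $\alpha_1$ is large. In $\R_s$, with $c(x)=\lambda_1+\alpha_1\1(x>0)$,
\[
\E_xe^{-s(I_0+S_0)}=\frac{c(x)F_1^*(s)+\gamma F_2^*(s)}{s+c(x)+\gamma}=F_1^*(s)
\]
for every $x$. So the inter-departure times of $\R_s$ are i.i.d.\ with distribution $F_1$, whatever the values of $\lambda_1$ and $\alpha_1$. Theorem~1 therefore fails if only the sums $I_n+S_n$ are observed.

\section*{Appendix A}

Here we state the standard results used above. For Theorem~A see \cite{FMM}, and for Theorems~B and~C see \cite{Kallenberg}. Theorem~D is Anscombe's argument and follows from Kolmogorov's maximal inequality.

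\medskip\noindent
{\bf Theorem A (Foster).} {\it An irreducible countable MC is positive recurrent if there are $V\ge0$ and $\delta>0$ such that $\E_xV({\bf X}_1)$ is finite for all $x$ and is at most $V(x)-\delta$ outside a finite set.}

\medskip\noindent
{\bf Theorem B (Hewitt--Savage).} {\it An event determined by an i.i.d.\ sequence and invariant under its finite permutations has probability $0$ or $1$.}

\medskip\noindent
{\bf Theorem C.} {\it Let a point process be conditionally Poisson given a locally finite random intensity measure. Then the law of the process determines the law of the measure.}

\medskip\noindent
{\bf Theorem D.} {\it Let $\Gamma$ be a centred compound Poisson process with finite variance, and let random times $\tau_t\ge0$ satisfy $\tau_t/t\to c\in(0,\infty)$ in probability. Then $(\Gamma(\tau_t)-\Gamma(ct))/\sqrt t\to0$ in probability.}

\section*{Appendix B}

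We prove Lemma~5, working in $\R_+$ throughout. If no orbit is critical, then $u_n\to\pi(0)>0$ by Lemma~1(a). So let $c$ be the only critical orbit. For $0<q\le1$ define the finite measure
\[
\m(f)=\sum_{n\ge0}(1+q)^{-n-1}\,\E_0\frac{f({\bf X}_n)}{\Lambda({\bf X}_n)} .
\]
Let $f\ge0$ have $\L f$ bounded above. Then $\E_0f({\bf X}_n)=O(n)$, and summation by parts gives
\begin{equation}\label{res}
f(0)+\m(\L f)=q\,\m(\Lambda f).
\end{equation}
Put $\bar\Lambda=\max\Lambda$ and $Z=\{x:x_c=0\}$. The constants below do not depend on $q$.

\medskip\noindent
{\it Step 1: the critical orbit is often empty.} The function $U=U_c$ is linear with positive coefficients. Since $a_c=b$, equation (\ref{drift}) gives $\L U=b\1_Z$. Let $f_\varepsilon=e^{-\varepsilon U}$ for $0<\varepsilon\le1$.

The function $e^{-y}-1+y$ is non-negative, and on bounded intervals it is at least a constant times $y^2$. In every state, outside services with one class-$c$ arrival and no other arrival occur at the same positive rate. Hence, for some $\delta>0$ independent of $\varepsilon$,
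\[
\L f_\varepsilon\ge(\delta\varepsilon^2-b\varepsilon\1_Z)f_\varepsilon .
\]
Substituting this in (\ref{res}), we obtain
\begin{equation}\label{key}
1+(\delta\varepsilon^2-q\bar\Lambda)\,\m(f_\varepsilon)\le b\varepsilon\,\m(f_\varepsilon\1_Z).
\end{equation}
For small $q$ we may take $\varepsilon^2=q\bar\Lambda/\delta$. This gives
\begin{equation}\label{mZ}
\m(Z)\ge C_1q^{-1/2},\qquad C_1>0 .
\end{equation}

\medskip\noindent
{\it Step 2: the stable orbits are then often empty too.} We show that, for small $q$,
\begin{equation}\label{m0}
\m(Z)\le C_2+C_2\,\m(\{0\}).
\end{equation}
If $J_s=\emptyset$, then $Z=\{0\}$ and there is nothing to prove. Otherwise put $z=1-\theta/\lambda_c$ and $z_k=1+\theta/\lambda_k$ for $k\in J_s$. Choose $\theta>0$ so small that $z>0$ and
\[
\eta=\theta\min_{k\in J_s}\Big(\frac{a_k}{z_k}-\frac bz\Big)>0 .
\]
Let $\Phi_k(x)=z_k^{x_k}z^{x_c}$. The arrivals during a service of length $t$ multiply $\Phi_k$ on average by
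\[
\exp\big(t\lambda_k(z_k-1)+t\lambda_c(z-1)\big)=1 .
\]
This is why no higher moments of the service times are needed. Only departures from the two orbits contribute to the drift, and
\[
\L\Phi_k=\theta\,\Phi_k\Big(\frac bz\1(x_c>0)-\frac{a_k}{z_k}\1(x_k>0)\Big)\le-\eta\Phi_k+\theta a_kz^{x_c}.
\]
For $\Phi=\sum_{k\in J_s}\Phi_k$ it follows that
\[
\L\Phi+z^{x_c}\le z^{x_c}\Big(C_3-\eta\sum_{k\in J_s}z_k^{x_k}\Big).
\]
The right side is negative unless the stable coordinates lie in a finite set. Fix $\varepsilon\in(0,1]$ so small that $f_\varepsilon$ decays in $x_c$ no faster than $z^{x_c}$. Then the right side is at most $C_4f_\varepsilon$ everywhere.

Now $\1_Z\le z^{x_c}$, and (\ref{res}) gives $\m(\L\Phi)\ge-\Phi(0)$. Using also (\ref{key}), for $q\bar\Lambda\le\delta\varepsilon^2/2$ we get
\[
\m(Z)\le\Phi(0)+C_4\,\m(f_\varepsilon)\le\Phi(0)+C_5\,\m(f_\varepsilon\1_Z).
\]
Outside a finite set $\mathcal K$ we have $C_5f_\varepsilon\le1/2$. Hence $\m(Z)\le2\Phi(0)+2C_5\,\m(\mathcal K)$. Each state of $\mathcal K$ leads to $0$ in a fixed number of steps with positive probability, so $\m(\mathcal K)\le C_6\,\m(\{0\})$. This proves (\ref{m0}).

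\medskip\noindent
{\it Step 3: conclusion.} By (\ref{mZ}) and (\ref{m0}), there is $C_7>0$ such that, for small $q$,
\[
\sum_{n\ge0}(1+q)^{-n-1}u_n=|\nu_+|\,\m(\{0\})\ge C_7q^{-1/2}.
\]
By the Cauchy--Schwarz inequality, for every $M$ the left side is at most
\[
M+q^{-1/2}\Big(\sum_{n\ge M}u_n^2\Big)^{1/2}.
\]
Letting $q\to0$ gives $\sum_{n\ge M}u_n^2\ge C_7^2$ for every $M$. Hence the series diverges. \qed

\end{document}
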